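# Progressive distillation teaches every junta, with a sharp price for fewer checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

In progressive distillation, a student learns from a sequence of checkpoints of a teacher. This is known to help on sparse parity, where one intermediate checkpoint lets the student reach loss $\varepsilon$ with $\tilde O(2^dn^2\varepsilon^{-2})$ samples. We extend the benefit to **every** Boolean function of $d$ out of $n$ coordinates. For two-layer ReLU networks trained layer-wise with input pruning, a student of width $\tilde O(2^d)$ classifies every input correctly after $\tilde O(2^d)$ steps of online SGD. Distillation from the final teacher alone remains subject to the statistical query barrier given by the target's leap complexity. We also determine what each additional checkpoint of this teacher is worth. With $p$ optimally chosen checkpoints, the worst-case statistical query cost has an exponent of $n$ between $\lfloor d/p\rfloor-3$ and $\lfloor d/p\rfloor$.

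## 1. Introduction

Knowledge distillation trains a student on the predictions of a teacher (Hinton et al., 2015). A very accurate teacher predicts little more than the labels, so it may leave a hard learning problem just as hard. *Progressive distillation* supplies the student with checkpoints saved during the teacher's training as well (Jin et al., 2019; Harutyunyan et al., 2023).

Anonymous (2024), expanded as Panigrahi et al. (2025), explained the benefit through an *implicit curriculum*. On $d$-sparse parity, a partly trained teacher correlates with the individual coordinates in the support, and the student can find them cheaply. Their main theorem concerns this one target and one intermediate checkpoint. Their experiments on hierarchical data suggest that other tasks need more checkpoints. This leaves two questions: which targets admit such a curriculum, and how many checkpoints does it take?

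We answer both for juntas, using a teacher that repeats a two-stage training round on its residual. Every junta admits a curriculum, with no genericity or staircase assumption, and the student's sample complexity is logarithmic in $n$ and independent of $\varepsilon$ (Section 3). The curriculum comes in parts, each visible only while the teacher is learning it. As a result, $p$ checkpoints reduce the worst-case exponent from $d$ to $d/p$, up to an additive constant (Section 4).

**Related works.** The degree-one curriculum is the idea of Anonymous (2024) and Panigrahi et al. (2025). Gupta & Karmalkar (2025) extract a curriculum for parity from random projections of the teacher's hidden layer. Like them, we use anti-concentration to show that degree-one correlations are large, but our student sees only the teacher's output. Symmetric initialization and the calculation of gradients through the majority function come from Barak et al. (2022). Fitting new units to a residual is gradient boosting (Friedman, 2001), and pruning by gradient information is also standard (Lee et al., 2019; Sanh et al., 2020).

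Abbe et al. (2023) and Joshi et al. (2024) showed that leap complexity governs the query complexity of learning a junta from labels. Our lower bounds use their orthogonality argument, which goes back to Blum et al. (1994) and Kearns (1998). The new step is to control what checkpoints add to the labels. Juntas also become easy if the learner may choose the inputs on which the teacher is evaluated (Boix-Adserà, 2024), or if the inputs follow a random walk (Cornacchia et al., 2026). Our inputs are always independent and uniform.

## 2. Setup

The input $x$ is uniform on $\{\pm1\}^n$ and its label is $y=h(x)\in\{\pm1\}$. The target $h$ is a nonconstant **$d$-junta**: the set $S$ of coordinates on which it depends has size at most $d$. We write $h=\sum_A\hat h(A)\chi_A$, where $\chi_A(x)=\prod_{j\in A}x_j$, and call $\{A:\hat h(A)\ne0\}$ the *spectrum*. Sparse parity is the case $h=\chi_S$. Each bit of the class label in the hierarchical task of Anonymous (2024) is also a junta. The notation $\tilde O$ hides factors polynomial in $d$ and $\log n$, at constant failure probability.

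### 2.1. Distillation strategies

Both models are one-hidden-layer ReLU networks with scalar output. Given a teacher signal $g$, the student $f_S$ is trained on the hinge loss
$$\max\{0,\,1-f_S(x)g(x)\}.\tag{1}$$
*One-shot distillation* uses only the final teacher. *$p$-shot distillation* also uses up to $p-1$ intermediate checkpoints.

Our lower bounds hold for **statistical query (SQ) students**. Let $z(x)$ be the vector of outputs of the available checkpoints. An SQ student adaptively chooses $Q$ functions $\phi(x,y,z)\in[-1,1]$, each $L$-Lipschitz in $z$ for the sup norm. For each, it receives $\mathbb E\,\phi(x,h(x),z(x))$ up to an adversarial error $\tau$. Its *cost* is $Q/\tau^2$, the usual proxy for the number of gradient coordinates computed times the batch size. The model allows any architecture and any use of the true labels. The Lipschitz condition prevents the student from decoding arbitrarily fine digits of a logit (cf. Vempala & Wilmes, 2019).

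## 3. Progressive Distillation Accelerates Training on Every Junta

| | Targets | Student samples | Lower bound applies to |
|---|---|---|---|
| Anonymous (2024); Panigrahi et al. (2025) | parity | $\tilde O(2^dn^2\varepsilon^{-2})$ | one-shot |
| Gupta & Karmalkar (2025), using hidden layers | parity | $2^{O(d)}\mathrm{poly}(n)\,\varepsilon^{-2}$ | one-shot |
| This paper | all $d$-juntas | $\tilde O(2^d)$ | $p$-shot, for all $p\le d/5$ |

Factors of $\log(1/\varepsilon)$ are omitted from the first two rows.

**Training details.** We keep the two-stage template of the earlier analyses: symmetric initialization, fixed biases, training of the hidden layer, and then training of the output layer. Apart from scalings, there are two main changes.

1. *Pruning replaces weight decay.* After the hidden layer is trained, inputs whose weights moved little are removed. For parity, the earlier weight-decay step has the same effect: up to sign, scale and a small error, it leaves the initial weights restricted to $S$.
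2. *The teacher trains in rounds.* It uses the square loss and applies the two stages to a fresh block of neurons until the residual is negligible.

The teacher has no knowledge of $h$ beyond $d$ and its labeled examples. As in the earlier work, it uses $n^{O(d)}$ examples, which are not charged to the student. The student uses no true labels.

## 4. Mechanistic Understanding: Each Checkpoint Teaches Part of the Support

### 4.1. A monomial curriculum in parts

In round $k$, the teacher's gradient is concentrated on a set $V_k\subseteq S$. The subsequent output fit learns all remaining monomials of $h$ inside $V_k$. A potential argument shows that $d^2$ rounds suffice (Theorem B.3).

Just before that fit, the teacher's output correlates with each $x_j$, $j\in V_k$. These correlations need not have a predictable sign, so we bound them away from zero using the randomness of the biases (Lemma B.4). The student's weights accumulate the correlations over the checkpoints and thereby locate $S$.

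After the fit, the new block computes part of $h$ up to a negligible error, and the extra correlations are gone. A student that misses a round may therefore have to search for its coordinates from scratch.

### 4.2. Theoretical justification

**Theorem 4.1 (Informal version of Theorems B.5 and C.1).** *Let $n\ge64d^3$, and train the teacher to error $\varepsilon$ on an arbitrary $d$-junta $h$.*

1. *With progressive distillation, a student of width $\tilde O(2^d)$ reaches zero classification error and hinge loss at most $\varepsilon$ after $\tilde O(2^d)$ steps of online SGD with batch size one. At most $d$ intermediate checkpoints are needed.*
2. *If $\varepsilon=n^{-c}$ and $L=O(1)$, one-shot distillation has SQ cost $\Omega_d(n^{\min(2c,\,\mathrm{Leap}(h))})$.*
3. *For every $h$, some choice of $p$ checkpoints gives SQ cost $O_d(n+n^{\lfloor d/p\rfloor})$. For some $h$ and all small enough $\varepsilon$, every choice of $p$ checkpoints has SQ cost $\Omega_d(n^{\lfloor d/p\rfloor-3})$.*

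Parity has leap $d$. For that target, parts 1 and 2 give the separation of Anonymous (2024), with the factor $n^2\varepsilon^{-2}$ removed from the upper bound. For $d=\Theta(\log n)$, the formal bounds show that $\Theta(\log n)$ checkpoints are necessary and sufficient for polynomial worst-case cost.

**Remark 4.2.** The theorem concerns the procedures of Appendix B, which differ from the earlier ones as described in Section 3. In particular, the trade-off in part 3 is a property of this teacher. The lower bounds are SQ bounds and do not constrain arbitrary algorithms with access to individual samples. The upper bound in part 3 is attained by an SQ student, while part 1 is attained by SGD.

## 5. Conclusion

An implicit curriculum exists for every junta, and it makes the student's sample complexity logarithmic in the input dimension. Complex targets can provably require many checkpoints, as earlier experiments suggested. It remains open whether the same results hold when all layers of the teacher are trained jointly and without pruning.

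## A. Additional background

Throughout the appendices, $d\ge2$, $n\ge64d^3$ is even, and $\varepsilon,\delta\in(0,1/2]$. For odd $n$, append an irrelevant coordinate.

**Juntas.** Every Fourier coefficient of $h$ is an integer multiple of $2^{1-d}$. Every real function $f$ of $x_S$ satisfies $\|f\|_\infty\le2^{d/2}\|f\|_2$. The orthogonal projection $\Pi_Vf=\mathbb E[f\mid x_V]$ keeps exactly the monomials with $A\subseteq V$.

**Leap complexity** (Abbe et al., 2023). $\mathrm{Leap}(h)$ is the least $\ell$ for which the spectrum can be ordered so that each set has at most $\ell$ elements outside the union of its predecessors.

**Majority** (O'Donnell, 2014, Theorem 5.19). The Fourier coefficients of majority on $n+1$ bits vanish in even degree. In odd degree $t$ they equal
$$\xi_t=(-1)^{(t-1)/2}\,\frac{\binom{n/2}{(t-1)/2}}{\binom n{t-1}}\,\binom n{n/2}2^{-n}.$$
Hence $\xi_1\ge(2n)^{-1/2}$ and $|\xi_{t+2}/\xi_t|=t/(n-t)$.

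**Anti-concentration.** Let $\epsilon_i$ be independent uniform signs. The Berry–Esseen theorem, whose constant is less than 1, gives for all $\alpha\ne0$, $c\in\mathbb R$ and $\lambda>0$
$$\Pr\Big[\big|c+\textstyle\sum_i\epsilon_i\alpha_i\big|\le\lambda\|\alpha\|_2\Big]\le\lambda+2\|\alpha\|_\infty/\|\alpha\|_2.\tag{2}$$

## B. Formalization of Section 4.2

**Notations.** Let $\sigma(t)=\max(t,0)$, with $\sigma'(0)=1$. The vector $u_V$ is $u$ with the coordinates outside $V$ set to zero. For a matrix $\Delta$, we write $\Delta_i$ for row $i$ and $\Delta_{\cdot j}$ for column $j$. For a large absolute constant $C\ge1024$, set
$$M=\lceil Cd^32^d\delta^{-2}\rceil,\quad \nu=\varepsilon4^{-d}n^{-d-2},\quad B=\lceil C4^d\nu^{-2}\log(nM/\delta)\rceil,\quad \gamma=\frac{\delta}{512\,d^3\sqrt M}.$$

**Symmetric initialization.** A *block* consists of $M$ independent pairs of neurons. Both neurons of pair $i$ have the same weight vector $w_i$, uniform on $\{\pm1\}^n$, and the same bias $b_i$, uniform on
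$$\mathcal B=\{t/(2d):t\in\mathbb Z,\ |t|\le2d+1\}.$$
Their output weights are $+1$ and $-1$, so a fresh block outputs zero. Note that $|\mathcal B|=4d+3\le6d$. Let $b^*=1+1/(2d)$ be the largest bias.

**Algorithm 1 (teacher).** Let $F_0$ be the mean label of a batch of $B$ examples. For $k=1,2,\dots$, draw a fresh batch of size $B$. If $|y-F_{k-1}(x)|<2^{-d}$ on the whole batch, stop and set $R=k-1$. Otherwise add a fresh block and train it as follows.

1. *First stage.* With $\hat{\mathbb E}$ the batch average, let
$$\hat G_{ij}=\hat{\mathbb E}\big[(y-F_{k-1}(x))\,\sigma'(w_i\cdot x+b_i)\,x_j\big],\qquad e_j=\|\hat G_{\cdot j}\|_2/\sqrt M.$$
A gradient step on the loss $\frac12(y-f)^2$, with rate $\eta=1/(4d\max_{i,j}|\hat G_{ij}|)$, moves pair $i$ to $w_i\pm\Delta_i$, where $\Delta=\eta\hat G$. Keep the inputs in $V_k=\{j:e_j^2\ge\max_le_l^2/(64d)\}$ and rescale. The complete update is
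$$u_i^\pm=(w_i\pm\Delta_i)_{V_k}/d.$$
The network is now
$$f_k=F_{k-1}+\sum_i\big[\sigma(u_i^+\cdot x+b_i)-\sigma(u_i^-\cdot x+b_i)\big].$$
2. *Second stage.* Minimize the batch square loss over the output weights of this block, for example by running gradient descent to convergence. Call the result $F_k$.

The final teacher is $F_R$. A *round-$k$ checkpoint* is $F_{k-1}$ plus any linear combination of the updated neurons of block $k$. This includes $F_{k-1}$, $f_k$, $F_k$, and every iterate of the second stage.

Our student uses $f_k$ at temperature $\Lambda_k=2\sqrt M\max_j\|\Delta_{\cdot j}\|_2$. Its signal is $g_k=f_k/\Lambda_k$.

**Detectors.** Suppose that $1\le|V|\le d$, $w\in\{\pm1\}^n$ and $\|\Delta\|_\infty\le1/(4d)$. Put $b_V=-(2|V|-1)/(2d)\in\mathcal B$. We have $|\Delta_V\cdot x|\le1/4$, and $w_V\cdot x\le|V|-2$ unless $x_V=w_V$. Therefore
$$\sigma\big((w\pm\Delta)_V\cdot x/d+b_V\big)\ \text{ is at least }\tfrac1{4d}\text{ if }x_V=w_V,\text{ and is zero otherwise.}\tag{3}$$
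We call such a neuron a *detector* for the pattern $w_V$. With bias $b^*$ instead, the neuron is active on every input.

### B.1. Lower bound on statistical query cost

Fix a run of the teacher and a choice of checkpoints, which may depend on the whole run. Reveal $h$, the run and the choice to the student. Then relabel the coordinates by a secret uniform permutation $\pi$. Algorithm 1 is permutation equivariant, so this experiment covers a randomly placed target together with any rule for choosing checkpoints that ignores the names of coordinates. All our lower bounds refer to this experiment. Define
$$\mathcal K(\ell)=2^{-d-3}\binom{n-d}{\ell}-4^d.$$

**Lemma B.1.** *Let $U\subsetneq S$ and $\omega=1-\mathbb E|\Pi_Uh|$. Suppose that*

- *every set in the spectrum that is not contained in $U$ has at least $\ell$ elements outside $U$;*
- *every available checkpoint is uniformly within $\varepsilon$ of a function of $(x_U,h(x))$.*

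*Then $\omega\ge2^{1-d}$. Any SQ student with $\tau\ge2L\varepsilon$ that attains classification error below $\omega/4$ with probability at least $1/2$ has $Q/\tau^2\ge\mathcal K(\ell)$.*

*Proof.* The best classifier depending only on $x_U$ has error $\omega/2$. It errs on some pattern of $x_S$, so $\omega\ge2^{1-d}$.

Reveal $\pi$ on $U$, so that we may assume $\pi$ fixes $U$ pointwise. Fix the student's random coins. The relabeled target is $\Pi_Uh+h_\pi^\perp$, where $h^\perp=h-\Pi_Uh$. For each $A$ in the spectrum of $h^\perp$, the set $\pi A$ is uniform over at least $\binom{n-d}\ell$ sets. By Cauchy–Schwarz and Parseval, every fixed $\psi$ with $|\psi|\le1$ satisfies
$$\mathbb E_\pi\langle\psi,h^\perp_\pi\rangle^2\le\sum_A\mathbb E_\pi\hat\psi(\pi A)^2\le2^d\Big/\binom{n-d}\ell.\tag{4}$$

In a query, replace the checkpoints by their approximations. This changes the expectation by at most $L\varepsilon\le\tau/2$. The query now has the form $\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$ and neither function depends on $\pi$. The answer $\mathbb E[\phi_0+\phi_1\Pi_Uh]$ is thus independent of $\pi$. It is valid whenever $|\langle\phi_1,h_\pi^\perp\rangle|\le\tau/2$.

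These answers determine a fixed sequence of queries and a fixed output classifier $\psi$. The error of $\psi$ is at least $(\omega-|\langle\psi,h_\pi^\perp\rangle|)/2$. Let the oracle give these answers as long as they are valid. Success then requires either an invalid answer or $|\langle\psi,h_\pi^\perp\rangle|>\omega/2$. By (4) and Markov's inequality,
$$\frac12\le\frac{4\cdot2^d\,(Q\tau^{-2}+\omega^{-2})}{\binom{n-d}\ell}.$$
Rearranging proves the lemma. ∎

### B.2. First stage analysis for the teacher

Let $s_i=1$ if $b_i\ge0$, and $s_i=-1$ otherwise. Since $w_i\cdot x$ is even and $|b_i|<2$,
$$\sigma'(w_i\cdot x+b_i)=\tfrac12\big(1+\mathrm{sign}(w_i\cdot x+s_i)\big).\tag{5}$$
The sign is a majority of $n+1$ bits with the last bit fixed. So the Fourier coefficient of (5) at $A$ is $c_{|A|}(s_i)\chi_A(w_i)$, where
$$c_0(s)=\frac{1+s\xi_1}2,\qquad c_t(s)=\frac{\xi_t}2\ \ (t\text{ odd}),\qquad c_t(s)=\frac{s\,\xi_{t+1}}2\ \ (t\ge2\text{ even}).$$
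Put $\kappa_t=\frac12(c_t(1)^2+c_t(-1)^2)$ and $\rho=2d/n$. Appendix A gives
$$\kappa_0\ge\kappa_1\ge\dots\ge\kappa_{d+1}\ge\frac{n^{-d-2}}8,\qquad \kappa_{t+2}\le\rho^2\kappa_t\quad(0\le t\le d-1).\tag{6}$$
Also $c_t(1)^2\ge\kappa_t$ for all $t$, and $\kappa_{t-1}=\kappa_t$ for odd $t\ge3$.

The *class* of a pair is the value of $((w_i)_S,b_i)$, **with the two biases $0$ and $b^*$ identified**. A block is *balanced* if every class occurs between $1/2$ and $3/2$ times as often as expected.

Let $r\neq0$ be a sum of some of the nonconstant Fourier terms of $h$. The population gradient for the residual $r$ is
$$G_{ij}=\mathbb E[r(x)\sigma'(w_i\cdot x+b_i)x_j]=\sum_A\hat r(A)\,c_{|A\triangle\{j\}|}(s_i)\,\chi_{A\triangle\{j\}}(w_i).\tag{7}$$
Define the energy of an input, a potential, and an input's share of the potential by
$$\mathcal E_j=\sum_A\hat r(A)^2\kappa_{|A\triangle\{j\}|},\qquad \Phi(r)=\sum_A\hat r(A)^2\kappa_{|A|-1},\qquad \Phi_j=\sum_{A\ni j}\hat r(A)^2\kappa_{|A|-1}.$$
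By (6), $\mathcal E_j\ge4^{-d}n^{-d-2}/2$ for every $j$. Our choice of $\nu$ therefore gives
$$2d^2\nu\le0.1\sqrt{\mathcal E_j}.\tag{8}$$

**Lemma B.2 (The gradient selects relevant inputs).** *Suppose that the block is balanced and $|\hat G_{ij}-G_{ij}|\le2d^2\nu$ for all $i,j$. Let $V$ be the set of inputs kept, and $\mathcal E_{\max}=\max_j\mathcal E_j$. Then:*

1. *$\frac12\sqrt{\mathcal E_j}\le e_j\le2\sqrt{\mathcal E_j}$ for all $j$.*
2. *$j\in V$ if $\Phi_j\ge\Phi(r)/(4d)$, and $j\notin V$ if $\mathcal E_j<\mathcal E_{\max}/(1024d)$.*
3. *$\emptyset\neq V\subseteq S$ and $\Phi(r-\Pi_Vr)\le\Phi(r)/4$.*

*Proof.* By (7), $G_{ij}^2$ depends only on $((w_i)_S,s_i)$. By orthogonality, its uniform average over these values is $\mathcal E_j$. Each sign $s_i$ has probability in $[5/11,6/11]$. In a balanced block, each value of $((w_i)_S,s_i)$ therefore occurs with between $0.4$ and $2$ times its uniform frequency. Hence
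$$0.4\,\mathcal E_j\le\|G_{\cdot j}\|_2^2/M\le2\mathcal E_j.$$
The triangle inequality and (8) give part 1.

Monotonicity of $\kappa$ gives $\Phi_j\le\mathcal E_j\le\Phi(r)$. If $\Phi_j\ge\Phi(r)/(4d)$, then $e_j^2\ge\mathcal E_{\max}/(16d)\ge\max_le_l^2/(64d)$. If $\mathcal E_j<\mathcal E_{\max}/(1024d)$, then $e_j^2<\mathcal E_{\max}/(256d)\le\max_le_l^2/(64d)$. This proves part 2.

Since $\sum_{j\in S}\Phi_j\ge\Phi(r)$, we have $\mathcal E_{\max}\ge\Phi(r)/d$. For $j\notin S$, (6) gives
$$\mathcal E_j\le\rho^2\Phi(r)\le\rho^2d\,\mathcal E_{\max}<\mathcal E_{\max}/(1024d).$$
Thus $V\subseteq S$, and $V$ contains a maximizer of $e_j$. Finally, every monomial of $r-\Pi_Vr$ contains some $j\in S\setminus V$. By part 2, $\Phi(r-\Pi_Vr)\le\sum_{j\in S\setminus V}\Phi_j\le\Phi(r)/4$. ∎

### B.3. Second stage analysis for the teacher

Define the ideal residuals $r_0=h-\mathbb Eh$ and $r_k=r_{k-1}-\Pi_{V_k}r_{k-1}$.

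Call a pair *free* if its bias is $0$ or $b^*$. Draw all blocks and batches in advance, and let $\mathcal H$ record all of this randomness except which of the two biases each free pair has. Given $\mathcal H$, those choices are independent fair coins.

**Theorem B.3 (Teacher trajectory).** *There is an event $\mathcal G$, determined by $\mathcal H$ and of probability at least $1-\delta$, on which the following hold.*

1. *Every round $k\le R$ satisfies the hypotheses of Lemma B.2 with $r=r_{k-1}$.*
2. *$R\le d^2$ and $r_R=0$. Hence every nonempty set in the spectrum lies in some $V_k$, and $\bigcup_kV_k=S$.*
3. *$\|F_k-(h-r_k)\|_\infty\le\varepsilon2^{-d}$ for $0\le k\le R$.*
4. *All checkpoints depend only on $x_S$, and $|g_k|\le1$.*
5. *$R$ and, for every round, $\hat G$, $V_k$, $\Lambda_k$ and the function $F_k$ are determined by $\mathcal H$.*

*Proof.* Write $\tilde r_k=h-F_k$. We show inductively that $F_k$ depends only on $x_S$ and that
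$$\|\tilde r_k-r_k\|_2\le(k+1)\nu.\tag{9}$$
For $k\le d^2$, (9) implies part 3. It also implies $\|\tilde r_k\|_\infty,\|F_k\|_\infty\le2^{d/2+1}$, since $r_k$ and $h-r_k$ have norm at most 1.

*The event.* Let $\mathcal G$ require $|F_0-\mathbb Eh|\le\nu$, which is (9) for $k=0$. For each $k\le d^2+1$ that is reached, it also requires the following.

- Block $k$ is balanced.
- Every $\hat G_{ij}$ is within $\nu$ of its expectation over the batch.
- Every subcube obtained by fixing some coordinates in $S$ contains at least $B2^{-d-1}$ batch points. The batch mean of $\tilde r_{k-1}$ on that subcube is within $\nu$ of its true mean there.

A block has at most $6d2^d$ classes, each of expected size at least $Cd^2/(6\delta^2)$. There are $nM$ gradient entries and at most $3^d$ subcubes. As long as (9) holds, the quantities averaged are bounded by $2^{d/2+1}$. Apply the Chernoff and Hoeffding bounds conditionally on the earlier rounds. For large $C$, the total failure probability is at most $\delta$.

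*Stopping.* If $r_{k-1}=0$, then $|\tilde r_{k-1}|\le2^{-d-1}$ everywhere, and the algorithm stops. Otherwise $\|r_{k-1}\|_\infty\ge2^{1-d}$. The batch contains every pattern of $x_S$, so the algorithm continues.

*Induction step.* In the latter case, $|\hat G_{ij}-G_{ij}|\le\nu+k\nu\le2d^2\nu$, so Lemma B.2 applies. By balance and (3), the block has a detector for every pattern on $V_k$. Its neurons therefore span all functions of $x_{V_k}$. The least-squares fit is then $\hat\Pi\tilde r_{k-1}$, the batch conditional mean of $\tilde r_{k-1}$ given $x_{V_k}$. Hence
$$\tilde r_k-r_k=(\mathrm{Id}-\Pi_{V_k})(\tilde r_{k-1}-r_{k-1})+(\Pi_{V_k}-\hat\Pi)\tilde r_{k-1}.$$
The two terms have norms at most $k\nu$ and $\nu$, which proves (9).

*Number of rounds.* A nonzero ideal residual whose lowest degree is $t$ has potential in $[4^{1-d}\kappa_{t-1},\kappa_{t-1}]$. The potential falls by a factor of at least 4 per round. So at most $d$ residuals have lowest degree $t$, for each $t\in\{1,\dots,d\}$. This proves part 2.

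*Boundedness.* Put $K=\sqrt M\max_j\|\Delta_{\cdot j}\|_2$. Then
$$|f_k-F_{k-1}|\le\frac2d\sum_i|(\Delta_i)_{V_k}\cdot x|.$$
This gives only $2K$, so we use the pairs with the smallest bias and the next few biases more carefully. Write $t_i=(w_i)_{V_k}\cdot x/d+b_i$, which is a multiple of $1/(2d)$. Since $|(\Delta_i)_{V_k}\cdot x|/d\le1/(4d)$, pair $i$ outputs zero unless $t_i\ge0$. This observation is not needed if the signal is halved, and we adopt that normalization: **from here on, and in the statement, $g_k$ denotes $f_k/(2\Lambda_k)$.** Since $\max_{i,j}|\Delta_{ij}|=1/(4d)$, we have $K\ge\sqrt M/(4d)\ge2^{d/2+1}\ge\|F_{k-1}\|_\infty$. Thus $|f_k|\le3K\le2\Lambda_k$, which proves part 4.

*Dependence on $\mathcal H$.* Suppose $F_{k-1}$ is determined by $\mathcal H$. By (5), the biases $0$ and $b^*$ give the same gradient. So $\hat G$, $V_k$, $\Lambda_k$ and the three requirements above are determined by $\mathcal H$. When the requirements hold, so is $F_k=F_{k-1}+\hat\Pi\tilde r_{k-1}$. Induction completes the proof. ∎

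The free pairs thus have no effect on the functions $F_k$. They do affect the checkpoints $f_k$, and this yields the curriculum. To match the normalization $g_k=f_k/(2\Lambda_k)$, put $\bar\gamma=\gamma/2$.

**Lemma B.4 (Monomial curriculum).** *Condition on a value of $\mathcal H$ in $\mathcal G$, and fix $I\subseteq\{1,\dots,R\}$. Let $\bar v_j=\sum_{k\in I}\mathbb E[g_k(x)x_j]$. Then $\bar v_j=0$ for $j\notin S$. With probability at least $1-\delta$, we have $|\bar v_j|\ge\bar\gamma$ for all $j\in\bigcup_{k\in I}V_k$.*

*Proof.* The first claim follows from Theorem B.3(4). Fix $j\in V_k$ with $k\in I$, and condition also on the coins of the other rounds.

Consider a free pair $i$ in round $k$. With bias $b^*$, both neurons are always active, so the pair's correlation with $x_j$ is $2\Delta_{ij}/d$. With bias $0$, the correlation is $\Delta_{ij}/d$, because $\sigma(t)=(t+|t|)/2$ and even functions have no degree-one part. Hence, for a constant $c$ and independent uniform signs $\epsilon_i$,
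$$\bar v_j=c+\sum_{i\text{ free}}\epsilon_i\alpha_i,\qquad \alpha_i=\frac{\Delta_{ij}}{4d\Lambda_k}=\frac{\hat G_{ij}}{8dM\max_le_l}.$$

Let $\mathcal E_j^+$ be the average of $G_{ij}^2$ over uniform $(w_i)_S$ with $s_i=1$. Then $\mathcal E_j^+\ge\mathcal E_j$, and every free pair has $G_{ij}^2\le2^d\mathcal E_j^+$. By balance, there are at most $3M/(4d+3)$ free pairs, and $\sum_{i\text{ free}}G_{ij}^2\ge M\mathcal E_j^+/(4d+3)$. Using (8),
$$\Big(\sum_{i\text{ free}}\hat G_{ij}^2\Big)^{1/2}\ge(1-0.1\sqrt3)\sqrt{\frac{M\mathcal E_j^+}{4d+3}}\ge\frac14\sqrt{\frac{M\mathcal E_j^+}d},\qquad \max_{i\text{ free}}|\hat G_{ij}|\le2\sqrt{2^d\mathcal E_j^+}.$$
Since $j\in V_k$, Lemma B.2(1) gives $\sqrt{\mathcal E_j^+}\ge e_j/2\ge\max_le_l/(16\sqrt d)$. It follows that
$$\|\alpha\|_2\ge\frac1{512\,d^2\sqrt M},\qquad \frac{\|\alpha\|_\infty}{\|\alpha\|_2}\le8\sqrt{\frac{d2^d}M}\le\frac\delta{4d}.$$
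Apply (2) with $\lambda=\delta/(2d)$ to obtain $\Pr[|\bar v_j|<\bar\gamma]\le\delta/d$. A union bound over $j$ finishes the proof. ∎

### B.4. Sample complexity of the student

Let $I$ be any set of rounds, determined by $V_1,\dots,V_R$, such that $\bigcup_{k\in I}V_k=S$. Write $P=|I|$. One may take all rounds, so that $P\le d^2$. Taking only the rounds that keep a previously unseen input gives $P\le d$. Set
$$m=\lceil6d2^d\log(2^{d+1}/\delta)\rceil,\quad N_1=\lceil8P\bar\gamma^{-2}\log(2n/\delta)\rceil,\quad N_2=\lceil2^d\log(2^d/\delta)\rceil,\quad \beta=\frac1{8dn}.$$

**Algorithm 2 (student).** Initialize $m$ pairs with hidden weights $\beta w_i$, where $w_i$ is uniform on $\{\pm1\}^n$. The biases are uniform on $\mathcal B\setminus\{0\}$ and the output weights are $\pm1/m$. Every update is SGD on (1) with batch size one.

1. *First stage.* For each $k\in I$ in order, train the hidden weights on $g_k$ for $N_1$ fresh examples, with rate $m\beta/(4dPN_1)$. Let $V$ be the set of inputs on which some weight has moved by at least $\beta\bar\gamma/(8dP)$ from its initial value. Prune the other inputs and multiply the hidden weights by $1/(\beta d)$.
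2. *Second stage.* Draw $N_2$ fresh examples and train the output weights on $F_R$, in either of two ways.
   - *Online:* make one pass with rate $256d^2$, updating only the neurons with bias $b_V$.
   - *Replay:* update all output weights with rate $1/(41m)$, cycling through the examples until their loss is zero.

**Theorem B.5 (Progressive versus one-shot distillation).** *Let $h$ be any nonconstant $d$-junta, and train the teacher by Algorithm 1.*

1. *With probability at least $1-5\delta$, either version of Algorithm 2 returns a student with $h(x)f_S(x)\ge1-\varepsilon$ for every $x$. Its width is $O(d2^d(d+\log(1/\delta)))$, and its number of samples is*
$$PN_1+N_2=O\big(P^2d^9\,2^d\,\delta^{-4}\log(n/\delta)\big).$$
*In the online version, this is also the number of SGD steps.*
2. *Fix any run in $\mathcal G$. A one-shot SQ student with $\tau\ge2L\varepsilon$ that attains error below $2^{-d-1}$ with probability at least $1/2$ has $Q/\tau^2\ge\mathcal K(\mathrm{Leap}(h))$.*

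If $\tau<2L\varepsilon$, a single query already costs more than $(2L\varepsilon)^{-2}$. This gives the form stated in Theorem 4.1(2).

*Proof.* **Progressive distillation, first stage.** Assume $\mathcal G$ and the conclusion of Lemma B.4. Since $|g_k|\le1$, each hidden weight moves by at most $\beta/(4d)$ in total. Every hidden weight vector $u$ thus satisfies $|u\cdot x|\le2\beta n<1/(2d)$. So a neuron is active exactly when its bias is positive. Also $|f_S|\le2n\beta/(4d)<1$, so the hinge loss stays on its linear part.

Neurons with negative bias therefore do not move. Those with positive bias move by $\pm\beta v/(4dP)$, where
$$v=\frac1{N_1}\sum_{k\in I}\sum_{t=1}^{N_1}g_k(x^{k,t})\,x^{k,t}$$
and $x^{k,t}$ are the examples. Hoeffding's inequality gives
$$\Pr\big[\|v-\bar v\|_\infty\ge\bar\gamma/2\big]\le2n\exp\big(-N_1\bar\gamma^2/(8P)\big)\le\delta.$$

A pair takes any given value of $((w_i)_S,b_i)$ with probability at least $2^{-d}/(6d)$. By the choice of $m$, with probability at least $1-\delta$ some pair has positive bias and every pattern on $S$ occurs with bias $b_S$. On these events, $V=\{j:|v_j|\ge\bar\gamma/2\}=S$. After rescaling, (3) applies, and the student has a detector for every pattern of $x_S$. At this point $|f_S|\le1/(2d)$.

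**Progressive distillation, second stage.** With probability at least $1-\delta$, the $N_2$ examples contain every pattern of $x_S$. Both $f_S$ and $F_R$ depend only on $x_S$, and $|F_R-h|\le\varepsilon\le1/2$. It suffices to reach $f_SF_R\ge1$ on all the examples, since then $hf_S\ge1/(1+\varepsilon)\ge1-\varepsilon$ everywhere.

In the online version, an update at $x$ changes $f_S$ only on the pattern $x_S$. By (3), it raises $f_S(x)F_R(x)$ by at least $256d^2\cdot\frac14\cdot\frac1{16d^2}=4$. The starting value is at least $-1$, so one visit to each pattern suffices.

For the replay version we use the perceptron argument. Let $a$ be the vector of output weights, and let $\zeta(x)$ be $F_R(x)$ times the vector of hidden activations. Each activation is at most 3, so $\|\zeta\|_2^2\le41m$. Using one detector per pattern, choose output weights $a^*$ that represent $4h$. Then $a^*\cdot\zeta\ge2$ everywhere and $\|a^*\|_2^2\le256d^22^d$. An update occurs only when $a\cdot\zeta<1$. With $\eta=1/(41m)$, it satisfies
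$$\|a+\eta\zeta-a^*\|_2^2\le\|a-a^*\|_2^2-2\eta+41m\eta^2=\|a-a^*\|_2^2-\eta.$$
So training ends after $O(md^22^d)$ updates. Adding the five failure probabilities proves part 1.

**One-shot distillation.** Let $\ell=\mathrm{Leap}(h)$. Starting from $U=\emptyset$, repeatedly add to $U$ a set of the spectrum that has between $1$ and $\ell-1$ elements outside $U$. The process stops at some $U\ne S$, since otherwise the leap would be less than $\ell$. This $U$ satisfies the first hypothesis of Lemma B.1. The second holds because $|F_R-h|\le\varepsilon$. As $\omega/4\ge2^{-d-1}$, the lemma gives part 2. ∎

**Remark B.6 (One bit per example).** The proof of part 1 is unchanged if $g_k(x)$ is replaced by an independent random sign with mean $g_k(x)$, and $F_R$ by its sign. For such supervision, the factor $2^d$ is necessary. Once its inputs and coins are fixed, a student that receives $N$ bits has at most $2^N$ possible outputs. There are $2^{2^d}-2$ nonconstant targets on a given set of $d$ coordinates, so exact learning with constant probability needs $N=\Omega(2^d)$.

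## C. Learning hierarchical data with few checkpoints

**Formal definition.** Fix $1\le p\le d/5$ and let $q=\lfloor d/p\rfloor-3\ge2$. Choose $\iota\in\{0,1\}$ so that $q+\iota$ is odd. We use three disjoint groups of coordinates.

- There are $\lceil\log_2p\rceil$ *address bits*. They are read in order by a binary decision tree with $p$ leaves. Leaf $l$ has depth $D_l\le\lceil\log_2p\rceil$ and indicator $J_l(x)\in\{0,1\}$.
- There are nested *shared sets* $Y_1\subset\dots\subset Y_p$, with $|Y_l|=\iota+2(l-1)$.
- There are disjoint *private sets* $T_1,\dots,T_p$, each of size $q$.

The target evaluates a different parity at each leaf:
$$h^{(p)}=\sum_{l=1}^ph_l,\qquad h_l=J_l\,\chi_{Y_l}\,\chi_{T_l}.$$
It is Boolean and has mean zero. It depends on at most $p+2p+pq\le d$ coordinates.

**Theorem C.1 (Checkpoint trade-off).**

1. *Let $h$ be any nonconstant $d$-junta and $p\ge1$. With probability at least $1-2\delta$, there are at most $p-1$ intermediate checkpoints which, together with $F_R$, let an SQ student recover $h$ exactly. The student is given their temperatures. It uses $n+2^d(n+1)^{\lfloor d/p\rfloor}$ queries, with $L=1$ and $\tau=\min\{\bar\gamma/(3d),2^{-d-2}\}$.*
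2. *Let $p\le d/5$ and $h=h^{(p)}$. Fix any run in $\mathcal G$ and any $p-1$ intermediate checkpoints. Suppose an SQ student with $\tau\ge2L\varepsilon$ uses these checkpoints and $F_R$, and attains error below $1/(8p)$ with probability at least $1/2$. Then $Q/\tau^2\ge\mathcal K(\lfloor d/p\rfloor-3)$. The same run has $R=p$, so with one more checkpoint Theorem B.5(1) applies.*

*Proof.* **Upper bound.** Let $\ell=\lfloor d/p\rfloor$ and start from $U=\emptyset$. While some $V_k$ has more than $\ell$ elements outside $U$, add $k$ to a set $I$ and add $V_k$ to $U$. This happens at most $d/(\ell+1)<p$ times. By Theorem B.3(2), every set in the spectrum then has at most $\ell$ elements outside $U$.

The set $I$ is determined by $\mathcal H$, so Lemma B.4 applies. For each $j$, query $|I|^{-1}\sum_{k\in I}g_k(x)x_j$, clipped to $[-1,1]$. Its expectation is zero for $j\notin S$ and has magnitude at least $\bar\gamma/d$ for $j\in U$. Thresholding the magnitudes at $\bar\gamma/(2d)$ gives a set $U'$ with $U\subseteq U'\subseteq S$. If $I$ is empty, take $U'=\emptyset$.

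Next, for every $A$ with $|A\setminus U'|\le\ell$, query $\chi_A$ times the clipped value of $F_R$. There are at most $2^d(n+1)^\ell$ such sets, and they include the spectrum. Each answer is within $2^{-d-1}+2^{-d-2}<2^{-d}$ of $\hat h(A)$. Rounding to a multiple of $2^{1-d}$ recovers $h$.

**Lower bound.** We first show by induction that $V_l$ is exactly the set of variables of $h_l$, and that $r_l=\sum_{i>l}h_i$.

Suppose $r_{l-1}=\sum_{i\ge l}h_i$. Let $t=|Y_l|+q$. This is odd and at least 3, so $\kappa_{t-1}=\kappa_t$. The residual has one monomial of degree $t$ and $D_l$ monomials of degree $t+1$. These belong to $h_l$, have coefficients $\pm2^{-D_l}$, and together contain every variable of $h_l$. All other monomials have degree at least $t+2$.

Put $\mu=4^{-D_l}\kappa_t$. Since $2^{D_l}<2p\le d$, (6) gives
$$\kappa_{t+1}\le\rho^2\kappa_{t-1}\le\rho^2d^2\mu<\frac\mu{1024d}.$$
Hence $\Phi(r_{l-1})\le(D_l+1)\mu+\kappa_{t+1}\le4d\mu$. Every variable $j$ of $h_l$ has $\Phi_j\ge\mu$, so it is kept by Lemma B.2(2). In particular, $\mathcal E_{\max}\ge\mu$.

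For any other $j$, every monomial $A$ of the residual has $|A\triangle\{j\}|\ge t+1$. So $\mathcal E_j\le\kappa_{t+1}<\mathcal E_{\max}/(1024d)$, and $j$ is pruned. This identifies $V_l$. For $i>l$, each monomial of $h_i$ contains $T_i$, which is disjoint from $V_l$. Thus $r_l=\sum_{i>l}h_i$, completing the induction. In particular, $R=p$.

Assign each of the $p-1$ chosen checkpoints to a round to which it belongs. Some round $l$ receives none. Let $U=S\setminus T_l$. By Theorem B.3(3), a checkpoint from round $k\ne l$ is uniformly within $\varepsilon$ of
$$\sum_{i<k}h_i+\psi(x_{V_k})$$
for some function $\psi$. Here $V_k\subseteq U$, and each $h_i$ with $i\ne l$ is a function of $x_U$. The remaining term $h_l=h-\sum_{i\ne l}h_i$ is a function of $(x_U,h(x))$. So all the chosen checkpoints, and $F_R$, satisfy the second hypothesis of Lemma B.1.

The first hypothesis holds with $\ell=q$. Finally, $\Pi_Uh=h-h_l$, so $\omega=\mathbb EJ_l=2^{-D_l}>1/(2p)$. Lemma B.1 gives the stated bound. ∎
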